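\documentclass[10pt]{article}
\usepackage[margin=2.05cm]{geometry}
\usepackage{amsfonts,amsthm,amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Aggregate throughput in multi-channel CSMA networks:\\which curves can occur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider saturated CSMA networks in the high-activation limit, with the spectrum split into $C$ equal channels that share one conflict graph. The aggregate throughput is then $\Theta(C)=\cA(C)/C$, where $\cA(C)$ is the size of a largest $C$-colorable set of nodes, and Zocca proved that it is non-increasing in $C$. We determine how far this result can be strengthened. For every $K$, the possible curves $\Theta(1),\dots,\Theta(K)$ are characterized, up to a common factor, by the monotonicity of $\Theta$ and $\cA$ and by $\binom K3$ further linear inequalities, none of which is redundant. A rounded form of the inequalities characterizes the curves exactly when $\cA(K)-\cA(K-1)\ge K^{4K}$, and we show that some threshold growing with $K$ is necessary. Every possible shape is attained within relative error $\varepsilon$ by a network of size polynomial in $K$ and $1/\varepsilon$. In graph-theoretic terms, we characterize for any number of colors the chromatic difference sequences whose last term is large. Albertson and Berman characterized the sequences of $4$-colorable graphs in 1980.
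\end{abstract}

\section{Introduction}
\label{sec1}
Carrier-Sense Multiple-Access (CSMA) lets wireless nodes share a medium without central control: a node waits for a random time and then transmits, unless it senses a conflicting transmission. In the multi-channel version~\cite{BF12,LZCC10} the spectrum is cut into $C$ orthogonal channels. More nodes can then be active at once, but each of them transmits at a fraction $1/C$ of the full rate.

Zocca~\cite{Z18} studied the trade-off between throughput and temporal starvation that comes with the choice of $C$. On the throughput side, he showed that in the high-activation limit the aggregate throughput is $\Theta(C)=\cA(C)/C$, where $\cA(C)$ is the largest number of nodes that can be active together, and that $\Theta$ is non-increasing~\cite[Theorem 4.1]{Z18}. This says that splitting the spectrum never increases the throughput. It does not say how the loss can be distributed over the values of $C$. The aim of this paper is to find all the constraints on that distribution, by constructing networks with a prescribed throughput curve.

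The marginal gains $\cA(C)-\cA(C-1)$ form what is known as the \textit{chromatic difference sequence} of the conflict graph. This sequence is non-increasing for comparability graphs, by the theorem of Greene and Kleitman~\cite{GK76}, and for line graphs of bipartite graphs, by a result of de Werra (see~\cite{CT25}). Every non-increasing sequence is realized by a disjoint union of cliques, and Chappell~\cite{C98} determined which ones are realized by polyunsaturated posets. For general graphs the sequence need not be monotone.

The closest earlier work is that of Albertson and Berman~\cite{AB80}, who characterized the sequences of $4$-colorable graphs. We know of no characterization for five or more colors, even up to scaling. Our necessary conditions come from an elementary count, of the kind that we recall from~\cite{AB80}. We claim no novelty for them, and we have not been able to compare them with the exact formulation given there. The new results concern sufficiency, and are as follows.
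\begin{itemize}
\item For every $K$, we characterize exactly the curves $\Theta(1),\dots,\Theta(K)$ whose last marginal gain is at least $K^{4K}$ (Theorem~\ref{thm:main}).
\item Up to a common factor, we characterize all curves, with no hypothesis on the gains (Corollary~\ref{cor:shape}). Besides monotonicity, $\binom K3$ inequalities are needed (Proposition~\ref{prop:cons}).
\item We show that the exact characterization fails if $K^{4K}$ is replaced by $(K-2)/3$, for $K=8,11,14,\dots$ (Theorem~\ref{thm:exc}).
\item We show that networks of size polynomial in $K$ and $1/\varepsilon$ attain every possible shape within relative error $\varepsilon$ (Theorem~\ref{thm:poly}).
\end{itemize}

Section~\ref{sec2} describes the model and the necessary conditions. Section~\ref{sec3} introduces the graph behind all our constructions. The characterization is proved in Section~\ref{sec4}, the exceptions are given in Section~\ref{sec5}, and the small networks in Section~\ref{sec6}. Section~\ref{sec7} treats two variants of the model, and Section~\ref{sec8} concludes.

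\section{Model description}
\label{sec2}

\subsection{Multi-channel CSMA network}
We use the homogeneous model of~\cite[Section 4]{Z18}. A network is a finite simple graph $G$ on $N$ nodes, called the \textit{conflict graph}. Each node is either idle or active on one of $C$ channels, and neighbors may not use the same channel. An idle node activates at rate $\nu$ on each channel that none of its neighbors is using, and an active node becomes idle at rate $1$. The stationary probability of a state with $j$ active nodes is proportional to $\nu^j$.

A set of nodes is \textit{$C$-colorable} if it is a union of at most $C$ independent sets. These are exactly the sets that can be active together. Let $\cA(C)$ be their maximum size, so that $\cA(0)=0$. As $\nu\to\infty$ the stationary distribution concentrates on the \textit{dominant states}, which have $\cA(C)$ active nodes. Each channel has capacity $1/C$, so the aggregate throughput tends to
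\[
\Theta(C)=\cA(C)/C.
\]

\subsection{Throughput curves}
Throughout, $K\ge2$ and $[n]=\{1,\dots,n\}$. We describe a candidate curve by its vector of \textit{marginal gains} $\ba=(a_1,\dots,a_K)$, and write $A_0=0$ and $A_k=a_1+\dots+a_k$. A network \textit{realizes} $\ba$ if $\cA(C)=A_C$ for every $C\in[K]$.

\begin{lemma}\label{lem:nec}
If some network realizes $\ba$, then $\ba$ is a non-negative integer vector and
\begin{equation}\label{eq:R}
A_k-A_m\le (k-m+i)\left\lfloor\frac{A_m-A_i}{m-i}\right\rfloor
\qquad\text{for all } 0\le i<m<k\le K. \tag{R}
\end{equation}
\end{lemma}
\begin{proof}
The first assertion is clear. Let $B$ be a largest $i$-colorable set, and let $P_1,\dots,P_k$ be the color classes of a largest $k$-colorable set. Order them so that $p_c=|P_c\setminus B|$ is non-increasing, and put $j=m-i$. The set $B\cup P_1\cup\dots\cup P_j$ is $m$-colorable, so $p_1+\dots+p_j\le A_m-A_i$. In particular $p_j\le\lfloor (A_m-A_i)/j\rfloor$. The claim follows from $A_k-A_i\le\sum_c p_c\le A_m-A_i+(k-j)p_j$.
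\end{proof}

Dropping the floor and rearranging gives the linear inequalities
\begin{equation}\label{eq:L}
A_m\ge A_i+\frac{m-i}{k}\,(A_k-A_i)
\qquad\text{for all } 0\le i<m<k\le K. \tag{L}
\end{equation}
The case $i=0$ reads $\Theta(m)\ge\Theta(k)$, which is Zocca's theorem. Let $\cP_K$ be the polyhedral cone of non-negative real vectors that satisfy~\eqref{eq:L}. It contains $(1,\dots,1)$. The triple $(m-1,m,K)$ gives $a_K\le (K-1)a_m$ for $m<K$. Hence a vector of $\cP_K$ with $a_K>0$ has only positive entries.

\section{A layered conflict graph and its dominant states}
\label{sec3}
A network realizing $\ba$ must contain a $k$-colorable set of size $A_k$ for each $k$, and pieces of these colorings must not combine into anything better. In this section we make the sets nested and their colorings statistically independent, and we include every edge compatible with the colorings. For the sake of an induction, we allow arbitrary numbers of colors.

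Let $n_1,\dots,n_L$ be positive integers. The \textit{layered graph} $H=H(n_1,\dots,n_L)$ has as vertex set the disjoint union of the \textit{levels}
\[
V_l=[n_l]\times[n_{l+1}]\times\dots\times[n_L],\qquad l\in[L].
\]
A vertex of level $l$ is written $x=(x_l,\dots,x_L)$. Vertices $x\in V_l$ and $y\in V_{l'}$ are adjacent if and only if
\[
x_k\ne y_k\quad\text{for every } k\ge\max(l,l').
\]
Given level weights $w_1,\dots,w_L$, the weight of a vertex set $S$ is
\[
w(S)=\sum_{l=1}^L w_l\,\frac{|S\cap V_l|}{|V_l|}.
\]

Put $U_k=V_1\cup\dots\cup V_k$, with $U_0=\emptyset$ and $n_0=0$. For $c\in[n_k]$, the \textit{star} $Z_{k,c}=\{x\in U_k: x_k=c\}$ is an independent set, and the $n_k$ stars of coordinate $k$ partition $U_k$. We call a set \textit{$C$-standard} if it is either
\begin{itemize}
\item $U_i$, with $0\le i\le L$ and $n_i\le C$; or
\item $U_i\cup\bigcup_{c\in J}Z_{k,c}$, with $0\le i<k\le L$, $\emptyset\ne J\subsetneq[n_k]$ and $n_i+|J|\le C$.
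\end{itemize}
Such a set is a union of at most $C$ stars, so it is $C$-colorable.

\begin{theorem}[Dominant states of the layered graph]\label{thm:dom}
For all positive integers $n_1,\dots,n_L$, all positive weights and every $C\ge0$, each $C$-colorable set of maximum weight in $H(n_1,\dots,n_L)$ is $C$-standard.
\end{theorem}

The independent sets of $H$ are intersecting families of sequences, so this is a statement of Erd\H{o}s--Ko--Rado type. For single intersecting families of sequences see the survey~\cite{B11}. Unions of intersecting families of sets are studied in~\cite{EL16,IK24}, and in that setting stars are not always optimal. Our proof is given in Subsection~\ref{sub31}. It averages over homomorphisms, as in the No-Homomorphism Lemma of Albertson and Collins~\cite{AC85}.

We apply the theorem to $H_K:=H(1,2,\dots,K)$. Here $|V_l|=K!/(l-1)!$, so $H_K$ has fewer than $3K!$ vertices. We write $a(S)$ for the weight of $S$ when the level weights are $\ba$.

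\begin{corollary}\label{cor:weight}
Let $\ba\in\cP_K$ and $C\in[K]$. Every $C$-colorable set $S$ of $H_K$ satisfies $a(S)\le A_C$, with equality for $S=U_C$. If $a_K>0$ and $S$ is not $C$-standard, then $a(S)<A_C$.
\end{corollary}
\begin{proof}
The set $U_C$ is $C$-colorable and has weight $A_C$. A $C$-standard set that is not contained in $U_C$ has the form
\begin{equation}\label{eq:std}
U_i\cup\bigcup_{c\in J}Z_{k,c},\qquad i<C<k,\quad |J|\le C-i.
\end{equation}
Its weight is $A_i+\frac{|J|}{k}(A_k-A_i)$, which is at most $A_C$ by~\eqref{eq:L}. If $a_K>0$, then all weights are positive and Theorem~\ref{thm:dom} gives both claims. Otherwise apply the first claim to $\ba+\varepsilon(1,\dots,1)$ and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Structure of the heaviest colorable sets}
\label{sub31}
We first show that it does not pay to use two coordinates partially.

\begin{lemma}\label{lem:exchange}
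Let the weights be positive. If a $C$-colorable set $S$ of maximum weight is a union of at most $C$ stars, then it is $C$-standard.
\end{lemma}
\begin{proof}
Suppose that the union uses $j_k$ distinct stars of coordinate $k$. Let $i$ be the largest index with $j_i=n_i$, or $i=0$ if there is none. The stars of coordinates below $i$ lie in $U_i$ and can be discarded. The complement of $S$ has weight
\[
\sum_{l>i}w_l\prod_{k\ge l}\Bigl(1-\frac{j_k}{n_k}\Bigr).
\]
Suppose that $j_k,j_{k'}>0$ for some $i<k<k'$, and replace these two numbers by $j_k+t$ and $j_{k'}-t$. The displayed sum becomes a strictly concave quadratic in $t$, because the terms with $l\le k$ have negative coefficient of $t^2$ and the others are affine. Both $t=1$ and $t=-1$ describe unions of at most $C$ stars, and one of them has a lighter complement than $S$. This is a contradiction, so at most one $k>i$ has $j_k>0$.
\end{proof}

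The induction uses two reductions. We describe them separately, since they are needed again in Section~\ref{sec6}. Let $W_C(H)$ denote the maximum weight of a $C$-colorable set.

\paragraph{Deletion.} Let $n_L\ge2$ and $Z=Z_{L,c}$. With its inherited vertex weights, $H-Z$ is a copy of $H(n_1,\dots,n_{L-1},n_L-1)$ with level weights $(1-1/n_L)w_l$. Each of its stars has the form $Z'\setminus Z$ for a star $Z'$ of $H$. Since $Z$ is independent,
\begin{equation}\label{eq:del}
w(Z)+W_{C-1}(H-Z)\le W_C(H)\qquad\text{for } C\ge1.
\end{equation}

\paragraph{Contraction.} Let $1\le h<L$ and $n=\min(n_h,\dots,n_L)$, and let $p\ge h$ be the largest index with $n_p=n$. Let $H'=H(n_1,\dots,n_{h-1},n)$, with level weights $w_1,\dots,w_h$. The map
\[
\pi:U_h\to V(H'),\qquad \pi(x_l,\dots,x_L)=(x_l,\dots,x_{h-1},x_p),
\]
sends edges to edges, and taking preimages under $\pi$ preserves weights. Hence
\begin{equation}\label{eq:con}
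W_C(H')\le W_C(H).
\end{equation}
Let $\Phi$ be the set of tuples $\phi=(\phi_h,\dots,\phi_L)$ of injections $\phi_k:[n]\to[n_k]$ in which $\phi_p$ is the identity. Each $\phi\in\Phi$ defines a map
\[
\iota_\phi:V(H')\to U_h,\qquad
\iota_\phi(x_l,\dots,x_{h-1},c)=(x_l,\dots,x_{h-1},\phi_h(c),\dots,\phi_L(c)),
\]
which preserves levels and sends edges to edges. Every $x\in U_h$ equals $\iota_\phi(\pi(x))$ for some $\phi$. If $\phi$ is uniform in $\Phi$, then the image of an independent uniform vertex of level $l$ is uniform in $V_l$. Therefore
\begin{equation}\label{eq:avg}
\E\, w\bigl(\iota_\phi^{-1}(S)\bigr)=w(S)\qquad\text{for every } S\subseteq U_h.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
We use induction on $n_1+\dots+n_L$. Let $S$ be a $C$-colorable set of maximum weight. If $C=0$ then $S=U_0$, and if $C\ge n_L$ then $S=U_L$. These cases include the base of the induction. Assume now that $1\le C<n_L$, and let $h$ be the highest level that $S$ meets. By Lemma~\ref{lem:exchange}, it suffices to show that $S$ is a union of at most $C$ stars.

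\smallskip
\textit{Case 1: $h=L$.} Take $(c)\in S\cap V_L$ and put $Z=Z_{L,c}$. The vertex $(c)$ is adjacent to every vertex outside $Z$, so its color is not used there and $S\setminus Z$ is $(C-1)$-colorable. By~\eqref{eq:del} and the positivity of the weights, $Z\subseteq S$ and $S\setminus Z$ has weight $W_{C-1}(H-Z)$. By induction, $S\setminus Z$ is a union of at most $C-1$ stars of $H-Z$. Thus $S$ is a union of at most $C$ stars of $H$.

\smallskip
\textit{Case 2: $h<L$.} Contract at $h$, and put $S_\phi=\iota_\phi^{-1}(S)$. Each $S_\phi$ is $C$-colorable in $H'$. By~\eqref{eq:con} and~\eqref{eq:avg}, each has weight exactly $W_C(H')=W_C(H)$. By induction, each is $C$-standard.

We claim that $p=h$. Choose $\phi$ such that $S_\phi$ meets level $h$, and write $S_\phi$ as a union of at most $C$ stars of $H'$. At least one of them belongs to the last coordinate. Take the corresponding stars of $H$, using coordinate $p$ in place of the last coordinate of $H'$. Their union contains $\pi^{-1}(S_\phi)\subseteq U_h$, which has weight $W_C(H)$, and it also meets $V_p$. If $p>h$, its weight would exceed $W_C(H)$. Hence $p=h$, and by the choice of $p$ we have $n<n_k$ for every $k>h$.

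Next we show that $S_\phi$ does not depend on $\phi$. If $n=1$, then $H'$ has no edges and every $S_\phi$ equals $V(H')$. Let $n\ge2$. Since $n<n_k$, any injection $[n]\to[n_k]$ can be turned into any other by changing one value at a time, staying injective: correct the values in turn, first moving any obstructing value to an unused symbol. It is therefore enough to compare tuples $\phi,\phi'$ that differ in a single value $\phi_k(c)$.

For $T\subseteq V(H')$ and $d\in[n]$, call $\{y:(y,d)\in T\}$ the \textit{slice} of $T$ at $d$, where $y$ is the empty word for a vertex of level $h$. Call the slice \textit{initial} if, for some $0\le i\le h$, it consists of all $y$ such that $(y,d)$ has level at most $i$. By the definition of a standard set, either all its slices are equal or all its slices are initial.

The sets $S_\phi$ and $S_{\phi'}$ have the same slice at each $d\ne c$. Fix one such $d$. If the slice at $d$ is not initial, then all slices of both sets equal it. If it is initial, then all slices of both sets are initial, so their slices at $c$ are nested. These two slices are then equal, because $S_\phi$ and $S_{\phi'}$ have the same weight. In both cases $S_\phi=S_{\phi'}$.

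Let $T$ be the common value of the sets $S_\phi$. Every $x\in U_h$ has the form $\iota_\phi(\pi(x))$, so $S=\pi^{-1}(T)$. Since $p=h$, the preimage of a star is a star. Thus $S$ is a union of at most $C$ stars.
\end{proof}

\section{Characterization of the throughput curves}
\label{sec4}
We now turn the weighted graph $H_K$ into ordinary networks, and show that Lemma~\ref{lem:nec} captures every constraint once the last marginal gain is large.

\begin{theorem}[Exact throughput curves]\label{thm:main}
Let $\ba$ be a vector of $K\ge2$ non-negative integers with $a_K\ge K^{4K}$. There is a network with $\Theta(C)=A_C/C$ for all $C\in[K]$ if and only if $\ba$ satisfies~\eqref{eq:R}. In that case the network can be chosen connected, with $A_K$ nodes and chromatic number $K$.
\end{theorem}

The proof is given in Subsection~\ref{sub41}. All our networks have the following form. Each node is assigned a vertex of $H_K$, called its \textit{type}, and two nodes conflict if and only if their types are adjacent. A set of nodes is then $C$-colorable if and only if the set of its types is. Hence
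\begin{equation}\label{eq:type}
\cA(C)=\max\{\mu(S): S\text{ is $C$-colorable in }H_K\},
\end{equation}
where $\mu(S)$ is the number of nodes whose type lies in $S$.

If only the shape of the curve matters, no hypothesis on $a_K$ is needed.

\begin{corollary}[Shapes of throughput curves]\label{cor:shape}
Let $\vartheta_1,\dots,\vartheta_K$ be positive rationals. There are a network and a number $\lambda>0$ with $\Theta(C)=\lambda\vartheta_C$ for all $C\in[K]$ if and only if the numbers $A_C=C\vartheta_C$ are non-decreasing and satisfy~\eqref{eq:L}.
\end{corollary}
\begin{proof}
Necessity follows from Lemma~\ref{lem:nec}. For sufficiency, scale $\ba$ so that its entries are integer multiples of $K!$, and take $a_l/|V_l|$ nodes of each type in $V_l$. Then $\mu(S)=a(S)$ for all $S$, and the claim follows from~\eqref{eq:type} and Corollary~\ref{cor:weight}.
\end{proof}

The next proposition shows that the list of inequalities beyond monotonicity cannot be shortened. It also measures how far $\cA$ can be from having diminishing returns.

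\begin{proposition}\label{prop:cons}
The following statements hold.
\begin{itemize}
\item[(i)] None of the $\binom K3$ inequalities~\eqref{eq:L} with $i\ge1$ follows from non-negativity and the remaining inequalities~\eqref{eq:L}.
\item[(ii)] For every network and all $0\le i<m<k$,
\[
\cA(m)\ge\frac89\cdot\frac{(k-m)\cA(i)+(m-i)\cA(k)}{k-i},
\]
and the constant $8/9$ cannot be increased.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Fix $1\le i<m<k\le K$ and a large number $M$. Let $a_t=M$ for $t\le i$, $a_t=1$ for $i<t<k$, $a_k=i+1$, and $a_t=0$ for $t>k$. For a triple $(i',m',k')$, inequality~\eqref{eq:L} reads
\[
\frac{A_{m'}-A_{i'}}{m'-i'}\ge\frac{A_{k'}-A_{i'}}{k'}.
\]
It holds if $m'\le i$, since the left side is $M$, and if $m'\ge k$, since the numerators agree. Let $i<m'<k$. If $i'<i$, both numerators are $M(i-i')+O(1)$, so the inequality is strict for large $M$. If $i'\ge i$, the left side is $1$, while the right side is $(k'-i')/k'$ for $k'<k$ and $(k-i'+i)/k'$ for $k'\ge k$. The inequality then holds, and it is strict unless $(i',k')=(i,k)$.

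Thus $\ba\in\cP_K$, and $(i,m,k)$ is the only tight triple with middle index $m$. Lowering $A_m$ slightly violates this inequality. It violates no other, since it can only help the triples in which $m$ is the first or last index.

(ii) Put $x=i/k$, $y=(m-i)/k$ and $z=(k-m)/k$, so that $x+y+z=1$. By~\eqref{eq:L} we have $\cA(m)\ge(x+z)\cA(i)+y\cA(k)$ and $\cA(m)\ge(x+y)\cA(k)$. Add these inequalities with multipliers $z/(x+z)$ and $xy/((x+z)(x+y))$, and divide by $y+z$. This gives
\[
\frac{z\cA(i)+y\cA(k)}{y+z}\le\Bigl(1+\frac{xyz}{(x+y)(y+z)(z+x)}\Bigr)\cA(m)\le\frac98\,\cA(m),
\]
where the last step is the AM--GM inequality. A triangle with one further triangle glued to each side has $(\cA(1),\cA(2),\cA(3))=(3,4,6)$, which gives equality.
\end{proof}

\subsection{Construction of a network with a prescribed curve}
\label{sub41}
To realize $\ba$ exactly, we have to round the number of nodes of each type. For standard sets we control the rounding error exactly. The next lemma shows that all other sets have enough room to absorb it.

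\begin{lemma}\label{lem:gap}
Let $\ba\in\cP_K$ with $a_K\ge K^{4K}$, and let $C\in[K]$. If a $C$-colorable set $S$ of $H_K$ is not $C$-standard, then $a(S)\le A_C-3K!$.
\end{lemma}
\begin{proof}
The function $g(\bb)=b_1+\dots+b_C-b(S)$ is linear in $\bb$. By Corollary~\ref{cor:weight}, it is non-negative on $\cP_K$ and positive at the points of $\cP_K$ with $b_K>0$. At integer points its value is a multiple of $1/K!$.

The cone $\cP_K$ lies in the non-negative orthant. In the variables $a_1,\dots,a_K$, inequality~\eqref{eq:L} is
\[
(m-i)\sum_{m<t\le k}a_t\le(k-m+i)\sum_{i<t\le m}a_t,
\]
so all defining inequalities have integer coefficients of absolute value at most $K$. Each extreme ray is determined by $K-1$ independent tight inequalities. By Cramer's rule, it contains a non-zero integer vector with entries at most $(K-1)!\,K^{K-1}$.

By Carath\'eodory's theorem, $\ba$ is a non-negative combination of at most $K$ such vectors. One term $\lambda\bb$ of this combination has $\lambda b_K\ge a_K/K$, so $b_K>0$ and $\lambda\ge a_K/(K!\,K^{K-1})$. Using $K!\le K^{K-1}$, we obtain
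\[
g(\ba)\ge\lambda\, g(\bb)\ge\frac{a_K}{(K!)^2K^{K-1}}\ge K^{K+3}\ge 3K!. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Lemma~\ref{lem:nec}. Assume~\eqref{eq:R}, so that $\ba\in\cP_K$. Write $a_l=q_l|V_l|+\rho_l$ with $0\le\rho_l<|V_l|$. At level $l$, create $q_l$ \textit{regular} nodes of each type in $V_l$, together with $\rho_l$ \textit{extra} nodes. Number all the extra nodes $1,2,3,\dots$ in order of increasing level. Give the extra node with number $v$ and level $l$ the type $x\in V_l$ with
\[
x_k\equiv v\pmod k\qquad\text{for all } k\ge l.
\]
This assignment has the following balance property. For any $i<k$, coordinate $k$ splits the $A_k-A_i$ nodes of levels $i+1,\dots,k$ into $k$ parts whose sizes differ by at most one. Indeed, the regular nodes are split evenly, and the extra nodes of these levels carry consecutive numbers.

Fix $C\in[K]$. We have $\mu(U_C)=A_C$. By~\eqref{eq:type}, it remains to prove that $\mu(S)\le A_C$ for every $C$-colorable set $S\not\subseteq U_C$.

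Suppose that $S$ is not $C$-standard. At most $a(S)$ regular nodes have their type in $S$, and there are fewer than $3K!$ extra nodes. Lemma~\ref{lem:gap} gives $\mu(S)\le A_C$.

Otherwise $S$ has the form~\eqref{eq:std}. Put $j=C-i$ and $q=\lfloor(A_C-A_i)/j\rfloor$. Then $\mu(S)\le A_i+\sigma$, where $\sigma$ is the total size of the $j$ largest of the $k$ parts above. Suppose that $\sigma>A_C-A_i$. Then some part has at least $q+1$ nodes, so by the balance property every part has at least $q$. It follows that
\[
A_k-A_i\ge\sigma+(k-j)q>A_C-A_i+(k-C+i)q,
\]
which contradicts~\eqref{eq:R} for the triple $(i,C,k)$. Hence $\mu(S)\le A_C$.

The network has $A_K$ nodes and $\cA(K-1)<\cA(K)=A_K$, so its chromatic number is $K$. Its nodes of level $K$ form a complete $K$-partite graph with non-empty parts, in which every other node has a neighbor. It is therefore connected.
\end{proof}

\section{Exceptional curves with small marginal gains}
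\label{sec5}
It is natural to ask whether the hypothesis on $a_K$ in Theorem~\ref{thm:main} can be removed. In this section we show that it cannot even be replaced by a bound independent of $K$.

\begin{theorem}[Exceptional curves]\label{thm:exc}
For every integer $s\ge2$ and $K=3s+2$, there is a vector of $K$ positive integers with $a_K=s$ that satisfies~\eqref{eq:R} and is realized by no network.
\end{theorem}

For $s=2$ the vector is $(3,3,3,1,2,1,2,2)$. The obstruction is that one channel of a dominant $K$-channel state would have to meet three disjoint sets with only two nodes.

\begin{proof}
Let $A_t=ts+e_t$, where
\[
e_t=t\ \text{ for } 0\le t\le3,\qquad e_t=2\ \text{ for } 4\le t\le s+3,\qquad e_t=1\ \text{ for } s+4\le t\le K.
\]
All gains lie in $\{s-1,s,s+1\}$, and $a_K=s$ because $K>s+4$.

We first check~\eqref{eq:R}. With $q=\lfloor(e_m-e_i)/(m-i)\rfloor\in\{-1,0,1\}$, it reads
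\[
e_k-e_m\le is+(k-m+i)q.
\]
If $q=1$, this holds because $e_k-e_m\le k-m$. If $q=0$, then $m\ge4$ and so $e_k\le e_m$. If $q=-1$, we need $(e_k+k)-(e_m+m)\le i(s-1)$. In this case $e_i>e_m\ge1$, so $i\ge2$. The sequence $e_t+t$ is non-decreasing and is at most $3s+3$. If $i=2$, then $e_m=1$ and $m\ge s+4$, so the difference is at most $2s-2$. If $i\ge3$, then $e_m+m\ge6$, so the difference is at most $3s-3$. This proves~\eqref{eq:R}.

Now suppose that a network realizes $\ba$. Since $A_1=s+1$ and $A_3=3(s+1)$, it has disjoint independent sets $B_1,B_2,B_3$ of size $s+1$. Their union $B$ has $K+1$ nodes. Let $P_1,\dots,P_K$ be disjoint independent sets of total size $A_K=Ks+1$. Since $A_4-A_3=s-1$, we have $|P_c\setminus B|\le s-1$ for every $c$. But $K(s-1)+|B|=Ks+1$. Hence $|P_c\setminus B|=s-1$ for every $c$, and the numbers $b_c=|P_c\cap B|$ sum to $K+1$.

Order the sets so that $b_1\ge\dots\ge b_K$, and put $m=s+4$. From $A_m=ms+1$ we get $b_1+\dots+b_m\le m+1<K+1$. Thus $b_{m+1}\ge1$, so $b_1,\dots,b_m$ are all positive. This forces $b_1\le2$ and $b_2\le1$. As the total is $K+1$, we conclude that $b_1=2$ and $b_2=\dots=b_K=1$.

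Since $b_1=2$, some $B_j$ is disjoint from $P_1$. This $B_j$ meets at most $s+1$ of the sets $P_2,\dots,P_K$, so it avoids at least $2s\ge m-2$ of them. The union of $B_j$, $P_1$ and $m-2$ of the avoided sets is $m$-colorable. It has $2(s+1)+(m-2)s=ms+2>A_m$ nodes, which is a contradiction.
\end{proof}

\section{Approximation by networks of polynomial size}
\label{sec6}
The networks of Section~\ref{sec4} have at least $K!$ nodes. We now show that the same shapes occur, up to a small error, in networks of size polynomial in $K$.

\begin{theorem}[Small networks]\label{thm:poly}
Let $\ba\in\cP_K$ be a real vector such that $N=A_K$ is a positive integer. There is a $K$-colorable network with $N$ nodes such that
\[
|\cA(C)-A_C|\le 2K^3N^{2/3}\qquad\text{for all } C\in[K].
\]
\end{theorem}

By~\eqref{eq:L} we have $A_C\ge N/K$. Hence, for any $N\ge 8K^{12}/\varepsilon^3$, every shape in Corollary~\ref{cor:shape} is attained within relative error $\varepsilon$ by a network with $N$ nodes.

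\subsection{Random types and nearly proper colorings}
We choose the types at random. To make a union bound possible, we cover the colorable sets of $H_K$ by a small family of nearly colorable sets, using the container method of Kleitman and Winston~\cite{KW82}. We therefore need to bound the weight of nearly colorable sets.

Let $H=H(n_1,\dots,n_L)$, and let $f:V(H)\to\{0,1,\dots,C\}$ be any map. For $l\le l'$, let $\beta_{ll'}(f)$ be the fraction of the adjacent pairs $(x,y)\in V_l\times V_{l'}$ that have $f(x)=f(y)\ne0$. If there are no adjacent pairs, set $\beta_{ll'}(f)=0$. Put $\beta(f)=\sum_{l\le l'}w_l\,\beta_{ll'}(f)$.

\begin{lemma}\label{lem:robust}
For positive weights, $w(\{f\ne0\})\le W_C(H)+(n_L-1)^2\beta(f)$.
\end{lemma}
\begin{proof}
We use induction on $n_1+\dots+n_L$. The claim is clear if $f\equiv0$ or $C\ge n_L$. Assume otherwise, so that $1\le C<n_L$. Let $h$ be the highest level on which $f$ is not identically zero.

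If $h<L$, contract at $h$. For uniform $\phi$, the map $\iota_\phi$ sends a uniform adjacent pair between two given levels, when there is one, to a uniform adjacent pair between the same levels of $H$. Hence $\E\,\beta(f\circ\iota_\phi)\le\beta(f)$. Apply the induction hypothesis to $f\circ\iota_\phi$ and take expectations. The claim follows from~\eqref{eq:con}, \eqref{eq:avg} and $n\le n_L$.

If $h=L$, write $n=n_L$. Take $(c)\in V_L$ with label $\gamma\ne0$, put $Z=Z_{L,c}$, and let $B$ be the set of vertices outside $Z$ with label $\gamma$. All of them are adjacent to $(c)$, and $V_l\times V_L$ contains $(n-1)|V_l|$ adjacent pairs. Therefore
\[
w(B)\le(n-1)\beta(f).
\]
Let $f'$ be the restriction of $f$ to $H-Z$, with the labels on $B$ reset to $0$. It uses at most $C-1$ non-zero labels. If $n=2$, then $C=1$ and $f'\equiv0$, and we are done by~\eqref{eq:del}.

Let $n\ge3$. The graph $H-Z$ retains a fraction $(n-1)/n$ of each level weight, and a fraction $(n-2)/n$ of the adjacent pairs between any two levels. Thus $\beta(f')\le\frac{n-1}{n-2}\beta(f)$. By induction and~\eqref{eq:del},
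\[
w(\{f\ne0\})\le w(Z)+w(B)+W_{C-1}(H-Z)+(n-2)^2\beta(f')\le W_C(H)+(n-1)^2\beta(f). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We work in $H_K$ with level weights $\ba$. For $C\in[K]$ and $f:V(H_K)\to\{0,\dots,C\}$, Lemma~\ref{lem:robust} and Corollary~\ref{cor:weight} give
\begin{equation}\label{eq:robust}
a(\{f\ne0\})\le A_C+K^2\beta(f).
\end{equation}
This holds directly when $a_K>0$, and by continuity otherwise.

Put $\delta=1/(KN^{1/3})$ and $u(S)=\sum_l|S\cap V_l|/|V_l|$. Let $\partial x$ denote the neighborhood of $x$. For $F\subseteq V(H_K)$, let $R(F)$ be the set of vertices with no neighbor in $F$, and let
\[
Q(F)=\{x\in R(F): u(\partial x\cap R(F))\le\delta\}.
\]
Every independent set $I$ lies in $Q(F)$ for some $F$ with $|F|\le K/\delta$. To see this, start with $F=\emptyset$, and keep adding to $F$ a vertex of $I\setminus Q(F)$ as long as there is one. Throughout we have $I\subseteq R(F)$, and each step lowers $u(R(F))$, initially $K$, by more than $\delta$.

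Hence every $C$-colorable set lies in a set $Y=Q(F_1)\cup\dots\cup Q(F_C)$ with all $|F_j|\le K/\delta$. For such a $Y$, let $f(x)$ be the least $j$ with $x\in Q(F_j)$, and let $f=0$ outside $Y$. If $l\le l'$ and $l'\ge2$, each $x\in V_l$ is adjacent to a fraction
\[
\prod_{k=l'}^K\Bigl(1-\frac1k\Bigr)=\frac{l'-1}{K}\ge\frac1K
\]
of $V_{l'}$. Its neighbors with the same non-zero label make up a fraction at most $\delta$ of $V_{l'}$. Thus $\beta_{ll'}(f)\le K\delta$. Also $\beta_{11}(f)=0$, since $V_1$ is independent. So $\beta(f)\le K^2\delta N$, and~\eqref{eq:robust} yields
\[
a(Y)\le A_C+K^4\delta N=A_C+K^3N^{2/3}.
\]
Since $|V(H_K)|+1\le3K!\le e^{K^2/2}$, the sets $Y$ and $U_C$, over all $C\in[K]$, number at most $2K\exp(K^5N^{1/3}/2)$.

Now draw the types of $N$ nodes independently from the probability distribution $a(\cdot)/N$. For a fixed set $S$, the count $\mu(S)$ is binomial with mean $a(S)$. Hoeffding's inequality gives
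\[
\mathbb P\bigl(|\mu(S)-a(S)|>K^3N^{2/3}\bigr)\le2\exp(-2K^6N^{1/3}).
\]
By the union bound, with positive probability none of the sets $Y$ and $U_C$ deviates by this much. For such a choice of types, \eqref{eq:type} gives $A_C-K^3N^{2/3}\le\cA(C)\le A_C+2K^3N^{2/3}$ for every $C\in[K]$.
\end{proof}

\section{Model generalizations}
\label{sec7}
The value $1/C$ of the channel capacity plays no role in the proofs. Suppose that each of the $C$ channels has some other known capacity $\kappa(C)>0$, for instance because of guard bands. The limiting throughput is then $\kappa(C)\cA(C)$, and the same results describe its possible curves.

The curves are also visible at finite activation rates $\nu>1$. Let $\Xi$ be the normalizing constant of the stationary distribution, and let $\bar a$ be the mean number of active nodes. The entropy of this distribution equals $\ln\Xi-\bar a\ln\nu$, and it is at most $N\ln(C+1)$. Since $\Xi\ge\nu^{\cA(C)}$, we get
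\[
0\le\cA(C)-\bar a\le\frac{N\ln(C+1)}{\ln\nu}.
\]
A $K$-colorable network has $\cA(C)\ge CN/K$ for $C\in[K]$. For these $C$, the throughput of each of our networks is therefore within relative error $K/\ln\nu$ of its limit, whatever the number of nodes.

\section{Conclusions}
\label{sec8}
We have determined how far the monotonicity of the aggregate throughput can be strengthened for general conflict graphs. Up to scaling, a rational curve with $C\Theta(C)$ positive and non-decreasing occurs precisely when it satisfies~\eqref{eq:L}. When the last marginal gain is at least $K^{4K}$, the rounded inequalities~\eqref{eq:R} decide exactly which curves occur. For each $K$, one layered graph produces all these curves, with only the numbers of nodes of each type varying.

Two questions remain open. The first is the true size of the threshold in Theorem~\ref{thm:main}, which is at most $K^{4K}$ and exceeds $(K-2)/3$ for $K=8,11,14,\dots$. The second concerns geometry. Our networks are not designed to be unit disk graphs, and we do not know which further inequalities, if any, hold for that class.

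\end{document}
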